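# Leveling the Grid without Heaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornelsen, Karrenbauer, and Li showed that a min-cost flow with arbitrary costs can be computed in $O(c_{\max}\sqrt{\Delta}\,n^{3/2})$ time in a network with $O(n)$ edges if deleting one node leaves a planar graph with $n$ nodes, degrees at most $\Delta$, and integer capacities at most $c_{\max}$. Their proof rests on the linear-time shortest-path algorithm for minor-closed graph classes. We give an elementary proof of the same bound that needs only planar edge separators, planar embeddings, and textbook facts about flows. Distances are computed by a short recursion without heaps, whose analysis is a single telescoping inequality. The known time bound for the grid-leveling problem follows as well.

## 1 Introduction

Suppose that an image has been cut into square blocks and that the average brightness of each block has been lost. One can try to restore the image by shifting the brightness of the blocks until they fit together along their borders. Cornelsen, Karrenbauer, and Li [2] formalized this task as the *grid-leveling problem*. Its dual is a min-cost flow problem on a grid with one extra node, the *apex*, which is adjacent to all others.

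Their main result [2, Theorem 4.1] applies to any planar network with an apex. For bounded degrees and capacities in the planar part, it gives a running time of $O(n^{3/2})$ that does not depend on the costs. The algorithm cuts the network, solves both sides, and repairs the cut by $O(\sqrt n)$ shortest-path computations. Dijkstra's algorithm would lose a logarithmic factor here. The hard part of the theorem is to run each computation in linear time, and this part is imported in [2]. We show that it has a short direct proof.

**1.1 Related Work.** Dividing along a separator and repairing by augmenting paths goes back to Lipton and Tarjan [10]. The repair step is the successive shortest-path method of Edmonds and Karp [5].

For shortest paths, [2] invokes the algorithm of Tazari and Müller-Hannemann [12] for minor-closed classes. This algorithm builds on the planar one of Henzinger, Klein, Rao, and Subramanian [7], which constructs a recursive division by repeated contraction and keeps a heap for each region. The analysis in [7] is an intricate charging argument with separate parameters for each level. It has since been adapted to dense distance graphs [11] and applied as a black box to Euclidean graph classes [6]. We are not aware of a proof of the theorem of [2] that avoids it.

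There are faster flow algorithms for integer costs of moderate size, both for planar networks [4, 9] and for general ones, see e.g. [13]. Their running times grow with the magnitude of the costs, so they do not imply the theorem.

**1.2 Our contribution.** We prove the theorem of [2] at full strength without using [7] or [12]. The outer recursion is that of [2], and there are two simplifications.

First, every augmenting path starts or ends at the apex, whose potential stays $0$. Hence recursive solutions fit together without adjustment, and each search is a planar search with initial labels.

Second, many searches run on the same graph, so we can afford to cut it recursively in advance. A search then follows one rule: *to visit a region, visit its subregion of smallest key, and do so twice.* The idea of working in a region for a limited time and the notion of a stable visit come from [7]. What we add is a hierarchy of bounded branching, which makes heaps unnecessary, a counter that pays for the key updates, and inequality (3.2), which replaces the charging argument. Unlike [7], we spend $O(k\log k)$ time to preprocess a graph of size $k$. This does not affect the flow bound.

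Sect. 2 contains the definitions. We compute distances in Sect. 3 and prove the theorem in Sect. 4, where we also return to the grid.

## 2 Flows and the Grid-Leveling Problem

A *network* is a loopless directed multigraph with capacities $c(e)\in\mathbb Z_{\ge0}\cup\{\infty\}$, real costs $d(e)$, and integer supplies $b(v)$ that sum to zero. Degrees count all incident edges. Additions, subtractions, and comparisons take constant time.

A *pseudo-flow* is an integer function $f$ on the edges with $0\le f\le c$. The *excess* $b_f(v)$ is $b(v)$ plus the inflow minus the outflow of $v$. If all excesses vanish, $f$ is a *flow*. The *residual edges* are the edges $e$ with $f(e)<c(e)$ and the reversed copies, of cost $-d(e)$, of the edges with $f(e)>0$.

Given node potentials $\pi$, an edge $e$ from $v$ to $w$ has *reduced cost* $d_\pi(e)=d(e)+\pi(v)-\pi(w)$. It is *tight* if $d_\pi(e)=0$. The potentials are *valid* if all residual edges have non-negative reduced cost. A flow with valid potentials has minimum cost [1].

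We denote the apex by $a$, the set of the other nodes by $V$, and the graph induced by $V$ by $G$. We always keep $\pi(a)=0$.

In the *grid-leveling problem*, $V$ is the node set of a rectangular grid. We are given integers $u(v)\ge0$ and, for every ordered pair $v,w$ of neighbors, $N$ parallel edges $e=(v,w)$ with integer costs $d(e)$. The task is to find integers $0\le h(v)\le u(v)$ that minimize
$$\Phi(h)=\sum_{e=(v,w)}\max\{0,\;h(v)-h(w)-d(e)\}.$$
As in [2], give these edges capacity $1$, set $b=0$, and add uncapacitated edges $(v,a)$ of cost $u(v)$ and $(a,v)$ of cost $0$ for all $v\in V$.

**Lemma 2.1.** *If $f$ is a flow in this network with valid integer potentials $\pi$ and $\pi(a)=0$, then $h=-\pi$ is an optimum solution of the grid-leveling problem.*

*Proof.* An integer function $h'$ is feasible if and only if all edges at the apex have non-negative reduced cost for $\pi'=-h'$, where $\pi'(a)=0$. These edges are always residual, so $h$ is feasible. For any feasible $h'$, we have
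$$\sum_e f(e)d(e)=\sum_e f(e)d_{\pi'}(e)\ \ge \sum_{e\text{ in }G}\min\{0,d_{\pi'}(e)\}=-\Phi(h').$$
Equality holds for $h'=h$, because validity forces edges of positive reduced cost to be empty and edges of negative reduced cost to be saturated. ∎

Besides the linear-time computation of a planar embedding [8], we use one result about planar graphs.

**Theorem 2.1 (Diks, Djidjev, Sýkora, and Vrťo [3]).** *The nodes of a simple planar graph with $k\ge2$ nodes and degrees at most $\Delta$ can be split in $O(k)$ time into two sets of at most $2k/3$ nodes each that are joined by $O(\sqrt{\Delta k})$ edges.*

## 3 Computing Distances from the Apex

**Lemma 3.1.** *Let $\hat H$ be a loopless directed multigraph with $O(k)$ nodes and edges such that $H=\hat H-a$ is planar. After $O(k\log k)$ preprocessing time, the distances from $a$ can be computed in $O(k)$ time for any edge lengths $\ell(e)\in[0,\infty]$.*

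*Proof.* Give each node $v$ of $H$ a *label* $\delta(v)$, which initially is the least length of an edge from $a$ to $v$, or $\infty$ if there is none. The apex is not needed any further.

As usual, replace each node of degree greater than $3$ by a directed cycle of zero-length edges, with one node per incident edge in the order of a planar embedding. The new nodes inherit the label. This preserves planarity and distances. So we may assume that $H$ has $k$ nodes, all of degree at most $3$.

*The regions.* Split the node set recursively down to single nodes, applying Theorem 2.1 to the underlying simple graph. This takes $O(k\log k)$ time. Let $L=\lceil\log_9k\rceil$. For $0\le i\le L$, the *regions of level $i$* are the maximal sets of this recursion that have at most $9^i$ nodes. They partition the nodes. Level $0$ consists of the singletons, and level $L$ of one region, the *root*. The *children* of a region are the regions of the next lower level that it contains.

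Let $r_i$ be the number of regions of level $i$, and let $m_i$ be the number of edges that join two of them. A region of level $i<L$ arises by splitting a set of more than $9^i$ nodes, so it has more than $9^i/3$ nodes. Hence every region has at most $27$ children, and
$$r_i+m_i=O(k/3^i). \tag{3.1}$$
To see the bound on $m_i$, charge $O(1/\sqrt{|U|})$ to each node of a set $U$ for the edges that are cut in splitting $U$. Only sets with $|U|>9^i$ contribute to $m_i$, and the charges to one node form a geometric sum of value $O(3^{-i})$.

*The algorithm.* Initially, all nodes are *open*. To *scan* $v$ means to close $v$ and, for each edge $e=(v,w)$ with $\delta(v)+\ell(e)<\delta(w)$, to set $\delta(w)\leftarrow\delta(v)+\ell(e)$ and open $w$. The *key* of a region is the smallest label of an open node in it, or $\infty$ if there is none.

Let $\tau(v)$ be $1$ plus the number of pairs $(e,R)$ such that $e$ is an edge out of $v$ and $R$ is a region that contains the head of $e$ but not $v$. By (3.1),
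$$\sum_v\tau(v)=k+\sum_im_i=O(k).$$
Algorithm 1 scans $v$ only on every $\tau(v)$-th visit to $\{v\}$, which it tracks with a counter.

**Algorithm 1:** Distances
**Input:** the graph $H$ with its regions, lengths, and initial labels.
**Output:** the distances $\delta$.

```
while key(root) < ∞ do Visit(root);

Visit(R)
    if R = {v} then
        on every τ(v)-th visit to R, scan v;
    else
        repeat twice
            if key(R) < ∞ then Visit(a child of R with smallest key);
```

Every finite label is the length of a walk from $a$, and a closed node $v$ satisfies $\delta(w)\le\delta(v)+\ell(e)$ for all edges $e=(v,w)$. Thus the labels are the distances once the key of the root is infinite.

The keys are maintained as follows. When a scan of $v$ lowers $\delta(w)$, we update the keys of the regions that contain $w$ but not $v$. The regions that contain $v$ are those on the recursion stack, and each of them recomputes its key in constant time when the scan or the recursive call returns. A scan of $v$ therefore takes $O(\tau(v))$ time, which is paid for by the $\tau(v)$ visits that led to it. It remains to show that there are $O(k)$ visits.

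*Counting the visits.* Consider the first $t$ iterations of the while loop. The words "later" and "last" refer to this part of the run, so we do not presuppose termination. A visit to $R$ that starts with key $\kappa$ is *stable* if, from its start on, no label in $R$ is set to a value below $\kappa$. Let $S_i$ be the number of stable visits on level $i$.

A scan of $v$ never assigns a value below $\delta(v)$. Hence the key of the root never decreases, and $S_L=t$. Once a stable visit to $\{v\}$ has started, $\delta(v)$ does not change again, so $v$ is closed for good within $\tau(v)$ visits. Hence $S_0\le\sum_v\tau(v)=O(k)$. We claim that
$$2S_i\le S_{i-1}+r_i+m_i\qquad\text{for }1\le i\le L. \tag{3.2}$$

Let $X$ be a stable visit to a region $R$ of level $i$. Its first call starts with the same key as $X$, so it is stable. Let $\mu$ be the key of $R$ when this call returns. There are two cases.

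1. *No label in $R$ is later set below $\mu$.* If $\mu<\infty$, then $X$ makes a second call, which is stable too. If $\mu=\infty$, then $X$ is the last visit to $R$. The latter applies to at most $r_i$ visits on level $i$.

2. *Some label in $R$ is later set below $\mu$.* Let $x$ be the smallest value that is later assigned in $R$, and consider the first of the later assignments of $x$ in $R$, say along the edge $e=(v,w)$. This is the last change of $\delta(w)$. From the return of the first call until this change, all open nodes of $R$ have labels greater than $x$. Consequently $v\notin R$, and no visit to $R$ that starts in this period is stable. So $e$ is one of the $m_i$ edges between regions, and it determines $X$: this is the last stable visit to $R$ that starts before the last change of $\delta(w)$. Hence this case applies to at most $m_i$ visits on level $i$.

Thus every stable visit on level $i$ makes one stable call, and all but at most $r_i+m_i$ of them make two. This proves (3.2). Multiplying by $2^{i-1}$ and summing over $i$ gives
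$$2^Lt\ \le\ S_0+\sum_{i=1}^L2^{i-1}(r_i+m_i)\ =\ O\Big(k\sum_{i\ge0}(2/3)^i\Big)\ =\ O(k).$$
So the loop terminates. Each iteration comprises fewer than $2^{L+1}$ visits, and hence there are $O(k)$ visits in total. ∎

## 4 Computing the Min-Cost Flow

**4.1 Repairing the Cuts.** We can now prove the theorem of [2]. The supplies and the capacities of the edges at the apex are not restricted in size.

**Theorem 4.1.** *Consider a network on $V\cup\{a\}$ with $|V|=n$ and $O(n)$ edges. Suppose that $G$ is planar with degrees at most $\Delta$ and capacities at most $c_{\max}$, where $\Delta,c_{\max}\ge1$. Then in $O(c_{\max}\sqrt\Delta\,n^{3/2})$ time one can compute a min-cost flow with valid potentials or determine that no min-cost flow exists.*

*Proof.* Subdividing each edge of $G$, with the whole cost on one half, makes $G$ simple. We also add uncapacitated *auxiliary* edges $(a,v)$ and $(v,a)$ for all $v\in V$, each of cost $1+\sum_e|d(e)|$.

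A min-cost flow $f$ of the extended network uses an auxiliary edge only if the given network is infeasible. Otherwise, take a flow $g$ without auxiliary edges and decompose $g-f$ into simple residual cycles [1]. None of them increases the flow on an auxiliary edge and one of them decreases it. That cycle has negative cost, a contradiction.

For $U\subseteq V$, let $\mathcal N_U$ be the subnetwork induced by $U\cup\{a\}$, and let $k_U\ge|U|$ be its number of edges. We call $U$ *solved* if $\pi$ is valid on $\mathcal N_U$ and every node of $U$ has excess zero in $\mathcal N_U$. Nothing is required of the excess at $a$. Since the excesses in the whole network sum to zero, solving $V$ yields a min-cost flow. Algorithm 2 does so recursively. Its distances refer to the reduced costs of the residual edges of $\mathcal N_U$, and they are finite thanks to the auxiliary edges.

**Algorithm 2:** Min-Cost Flow
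**Input:** a set $U\subseteq V$, with $f=0$ on $\mathcal N_U$.
**Output:** $f$ and $\pi$ such that $U$ is solved and $\pi(a)=0$.

```
Solve(U)
    if |U| = 1 then solve U greedily and return;
    split U into U1 and U2 by Theorem 2.1;
    Solve(U1); Solve(U2);
    saturate the edges between U1 and U2 of negative reduced cost;
    while some v ∈ U has b_f(v) ≠ 0 do
        if b_f(v) < 0 then
            π ← π + dist(a, ·);
            send one unit from a to v on a path of tight residual edges;
        else
            π ← π − dist(·, a);
            send one unit from v to a on a path of tight residual edges;
```

*A single node.* For $U=\{v\}$, let $e$ be a cheapest uncapacitated edge from $v$ to $a$. Set $\pi(v)=-d(e)$ and saturate all edges of negative reduced cost. If one of these is uncapacitated, it forms with $e$ an uncapacitated negative cycle of the given network, and no min-cost flow exists.

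If now $b_f(v)\ge0$, send the excess along $e$. Otherwise, fill the residual edges from $a$ to $v$ in order of increasing cost until $b_f(v)=0$, and raise $\pi(v)$ to the cost of the last edge used. In both cases $\pi$ is valid. This takes $O(k_U\log k_U)$ time.

*Merging.* The two recursive solutions share only the apex, where both have potential $0$. So after the saturation step, $\pi$ is valid on $\mathcal N_U$. Only this step has created excess in $U$, and hence
$$\sum_{v\in U}|b_f(v)|=O\big(c_{\max}\sqrt{\Delta|U|}\big). \tag{4.1}$$
By the triangle inequality, either update of $\pi$ preserves validity. It also keeps $\pi(a)=0$ and makes a shortest path from $a$ to $v$, respectively from $v$ to $a$, tight. A graph search finds a tight path. Sending one unit along it creates only tight residual edges and lowers the sum in (4.1) by one. Thus $U$ is solved after $O(c_{\max}\sqrt{\Delta|U|})$ iterations.

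*Running time.* Apply Lemma 3.1 to the edges of $\mathcal N_U$ together with their reversed copies, and give length $\infty$ to those that are currently not residual. Distances to $a$ are obtained by exchanging the lengths of each edge and its copy. The preprocessing is done once for $U$, and each iteration then takes $O(k_U)$ time.

Apart from its recursive calls, Solve$(U)$ therefore spends $O(\log n+c_{\max}\sqrt{\Delta|U|})$ time per edge of $\mathcal N_U$. The sets $U$ for which $\mathcal N_U$ contains a fixed edge shrink geometrically. So each of the $O(n)$ edges accounts for time $O(\log^2n+c_{\max}\sqrt{\Delta n})=O(c_{\max}\sqrt{\Delta n})$. ∎

**4.2 Handling the Parallel Edges of the Grid.** The network of Sect. 2 already has uncapacitated edges to and from the apex. We run Algorithm 2 on it without subdivision or auxiliary edges, and we split a rectangle $U$ by halving its longer side. This cuts $O(N\sqrt{|U|})$ edges of capacity $1$, so a merge has $O(N\sqrt{|U|})$ iterations.

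Sort each bundle of $N$ parallel edges by cost, which takes $O(nN\log N)$ time overall. We maintain that the saturated edges of each bundle form a prefix. This holds after the saturation step. A cheapest residual edge from $v$ to $w$ is then either the first unsaturated edge from $v$ to $w$ or the reversed copy of the last saturated edge from $w$ to $v$. Augmenting along either candidate preserves the prefixes.

With one pointer per bundle, all searches can thus be confined to $O(|U|)$ edges, and an iteration takes $O(|U|)$ time by Lemma 3.1. Summing over the recursion as before gives $O(Nn^{3/2})$. The potentials are integers, so Lemma 2.1 yields the second bound of [2].

**Theorem 4.2.** *The grid-leveling problem with $n$ grid nodes and $N$ parallel edges per ordered pair of neighbors can be solved in $O(nN\log N+Nn^{3/2})$ time.*

Note that the proof of Lemma 3.1 uses planarity only to obtain bounded degrees and small balanced cuts. On the grid, the degrees of the search graph are already bounded and halving provides the cuts. Theorem 4.2 therefore does not even need the separator theorem.
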